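\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wf}{\mu^{\mathrm{wf}}}

\title{Behaviour Policy Design for Truncated TD($\lambda$):\\ Sharp Variance Reduction and a Threshold at $\bar\rho=\bar c^{\,2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Return estimates can be less noisy when data is collected by a purpose-built behaviour policy than when it is collected on-policy. Existing guarantees of this kind concern untruncated Monte Carlo returns, whereas practical algorithms use a trace parameter $\lambda$ and truncate importance weights at levels $\bar c$ and $\bar\rho$. We prove variance reduction for every $\lambda\in[0,1]$ and all $\bar c,\bar\rho\ge1$. If the best behaviour policy for the untruncated estimator divides the variance by $K$, then an explicit policy divides the variance of the truncated estimator by at least $K^{1-1/\bar\rho}$, without bias. This holds for every discount factor, the exponent is optimal, and the guarantee is stable under critic error. We also characterize the globally optimal policy, for which the design problem can be nonconvex. Its Bellman operator contracts standard deviations in every MDP if and only if $\bar\rho\le\bar c$ or $\bar\rho\ge\bar c^2$. In these ranges we give a fully polynomial approximation scheme. For $\bar c>1$ and $\bar\rho$ just below $\bar c^2$, approximation within any constant factor is NP-hard.
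\end{abstract}

\section{Introduction}

Actor-critic methods in reinforcement learning (RL) are trained on sampled returns, so the noise in those returns affects how much data they need. The policy that collects the data can be chosen to reduce this noise. For finite-horizon policy evaluation with importance sampling (IS), the best choice is known \citep{liu2024,liu2025}.

\citet{goodall2025} brought this idea to online RL under the name behaviour policy optimization (BPO). Their estimator is a TD($\lambda$) return with two truncation levels: $\bar\rho$ for the weight on each temporal difference (TD) error, and $\bar c$ for the trace. Their main result, Theorem~2, asserts variance reduction when $\lambda=1$ and $\bar c=\bar\rho=\infty$. Their continuous-control experiments use $\lambda<1$ and $\bar c,\bar\rho\in\{1,1.5\}$. Truncation is the substantial part of this gap. A finite $\bar\rho$ biases the estimate when an action is sampled too rarely. A finite $\bar c$ makes the variance nonconvex in the behaviour policy.

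\paragraph{Contributions.} We remove all three parameter restrictions, and we compare with the globally optimal behaviour policy in place of a one-step improvement. Let $J_\mu$ be the variance under behaviour policy $\mu$, let $\pi$ be the target policy, and let $J_\infty$ be the optimal variance without truncation. Our main result, Theorem~\ref{thm:main}, gives an explicit unbiased policy $\wf$ with
\[
J_{\wf}(s)\le J_\pi(s)^{1/\bar\rho}\,J_\infty(s)^{1-1/\bar\rho}\qquad\text{at every state }s.
\]
The exponent is best possible, and $\wf$ is exactly optimal when $\bar c\ge\bar\rho$. For the other truncation levels we characterize the optimum and determine exactly when its Bellman operator is a contraction (Theorem~\ref{thm:global}). We extend the guarantee to learned critics (Theorem~\ref{thm:critic}) and show that the approximability of the optimum changes at $\bar\rho=\bar c^2$ (Theorem~\ref{thm:complexity}). Our policy has to differ from that of BPO: a two-action example shows that Theorem~2 of \citet{goodall2025} is false for the estimator in its statement.

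\section{Related Work}

\paragraph{Truncated off-policy returns.} Per-decision IS (PDIS) is due to \citet{precup2000}. Retrace \citep{munos2016} truncates the trace, and V-trace \citep{espeholt2018} introduced the two truncation levels used here. These works take the behaviour policy as given. Our variance formula uses the standard orthogonality of TD errors, in the tradition of \citet{sobel1982}. \citet{han2026} recently applied the same orthogonality to other truncated traces.

\paragraph{Behaviour policy design.} \citet{hanna2017} search for a behaviour policy by gradient descent, and \citet{mukherjee2022} treat tree-structured problems. The strongest results closest to ours are those of \citet{liu2024} and \citet{liu2025}. They find the globally optimal behaviour policy for finite-horizon PDIS, in the second paper with an arbitrary baseline, which is also optimized. An extended version of the first paper analyses estimation error \citep{liuext}. When $\bar c=\bar\rho=\infty$, our policy is the discounted analogue of theirs. Our contribution is what happens under truncation. \citet{jain2024} study iterated behaviour updates in the discounted setting, and \citet{chen2026} allow uncertain transitions. None of these works optimizes the behaviour policy for truncated returns.

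\paragraph{Bounded importance weights.} Mixing the target distribution into the proposal is the defensive sampling of \citet{hesterberg1995}, and we use such a mixture in a proof. The usual defensive bound loses a factor $(1-1/\bar\rho)^{-1}$ at every time step. For a gradient estimator with a single off-policy action, \citet{huang2026} show that a mixture keeps a proportional share of the variance reduction. Our bound covers infinite trajectories, and its multiplicative form implies the corresponding additive one. Water-filling above a floor appears in the box norm of \citet{mcdonald2016} and, with a different objective, in the logging policies of \citet{zhu2021}.

\section{Background}

\subsection{Preliminaries for RL}

We consider a Markov decision process (MDP) with a finite state set $\mathcal S$, finite action sets $\mathcal A(s)$ and discount factor $\gamma\in[0,1)$. Rewards are bounded and may be random. The target policy $\pi$ gives every action in $\mathcal A(s)$ positive probability, and its value functions are $v_\pi$ and $q_\pi$. We write
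\[
(PW)(s,a)=\E[W(S_1)\mid S_0=s,A_0=a],\qquad \av{f}=\sum_{a}\pi(a|s)f_a,
\]
where the state in $\av{\cdot}$ is clear from context. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm. In examples, an episode \emph{ends} by entering an absorbing state with zero reward.

\subsection{Off-policy Corrections in RL}

A behaviour policy $\mu$ may depend on the whole history $H_k$ up to $S_k$. Fix $\lambda\in[0,1]$ and $\bar c,\bar\rho\in[1,\infty]$, and put
\[
\beta=\gamma\lambda,\quad \theta=1/\bar\rho,\quad
\rho_k=\min\Big(\bar\rho,\frac{\pi(A_k|S_k)}{\mu(A_k|H_k)}\Big),\quad
c_k=\min\Big(\bar c,\frac{\pi(A_k|S_k)}{\mu(A_k|H_k)}\Big),\quad C_k=\prod_{i<k}c_i .
\]
The truncated TD($\lambda$) return with critic $V$ is
\begin{equation}\label{eq:return}
G^V=V(S_0)+\sum_{k\ge0}\beta^kC_k\rho_k\Delta^V_k,\qquad \Delta_k^V=R_{k+1}+\gamma V(S_{k+1})-V(S_k).
\end{equation}
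The series converges in $L^1$ because $\E_\mu[C_k\rho_k]\le1$. Let $d^V(s,a)=\E[(\Delta_0^V)^2\mid S_0=s,A_0=a]$. We drop the superscript when $V=v_\pi$. Thus $G$ is the estimator $G^{\mathrm{TIS},\lambda}$ of \citet{goodall2025}.

Let $\Lambda_{\bar\rho}$ be the set of behaviour policies that always satisfy $\mu(a|H_k)>0$ and $\mu(a|H_k)\ge\theta\pi(a|S_k)$. Define
\[
J_\mu(s)=\Var_\mu(G\mid S_0=s),\qquad J_\star(s)=\inf_{\mu\in\Lambda_{\bar\rho}}J_\mu(s).
\]
We write $J_\infty$ for the value of $J_\star$ when $\bar c=\bar\rho=\infty$, with the same $\lambda$. The on-policy variance $J_\pi$ does not depend on $\bar c$ or $\bar\rho$.

\subsection{Variance Reduction}

BPO samples from $\hat\mu\propto\pi\sqrt{\hat q_\pi}$, where $\hat q_\pi(s,a)$ is the second moment of the on-policy Monte Carlo return. This rule was derived for PDIS by \citet{liu2024}. It does not carry over to $G$.

\paragraph{Example.} Take $\lambda=1$ and $\bar c=\bar\rho=\infty$. Two equally likely actions pay $r\in(0,1)$ and $1$, and both end the episode. Then $\hat\mu=(r,1)/(1+r)$ and $G=v_\pi+\rho_0(R_1-v_\pi)$. Since $(R_1-v_\pi)^2=(1-r)^2/4$ for both actions,
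\[
\frac{J_{\hat\mu}}{J_\pi}=\E_{\hat\mu}[\rho_0^2]=\frac{(1+r)^2}{4r}>1 .
\]
The ratio is unbounded as $r\to0$, whereas Theorem~2 of \citet{goodall2025} claims $J_{\hat\mu}\le J_\pi$. The proof of their Lemma~4 replaces $\rho_t$ by its mean inside an expectation conditioned on $A_t$. That step produces the variance recursion of PDIS in place of that of $G$.

\paragraph{Optimal sampling above a floor.} We describe a sampling distribution at state $s$ by the ratios $x_a=\mu(a|s)/\pi(a|s)$. Let $X_\theta=\{x:x\ge\theta,\ \av{x}=1\}$. For $w\ge0$ define
\[
N_\theta(w)=\min_{x\in X_\theta}\av{w^2/x}^{1/2},
\]
with $0/0=0$ and $u/0=\infty$ for $u>0$. This is a weighted box norm \citep{mcdonald2016}.

\begin{lemma}\label{lem:water}
The minimum is attained by the \emph{water-filling} rule $x_a=\max(\theta,w_a/\tau)$, where $\tau>0$ is chosen so that $\av{x}=1$. If $w=0$ or $\theta=1$, the rule is $x=1$. The function $N_\theta$ is monotone, and for constants $t\ge0$ we have $N_\theta(t)=t$ and $N_\theta(w+t)\le N_\theta(w)+t$.
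\end{lemma}

All proofs are in Appendix~\ref{app}.

\section{Behaviour Policies for Truncated TD($\lambda$)}

We first explain the choice of $\Lambda_{\bar\rho}$ as the search space. The following fact is essentially contained in the fixed-point formula for V-trace \citep{espeholt2018}.

\begin{theorem}[Unbiasedness]\label{thm:unbiased}
Every $\mu\in\Lambda_{\bar\rho}$ satisfies $\E_\mu[G\mid S_0=s]=v_\pi(s)$ for all $s$. Conversely, a stationary policy that has this property for every reward function belongs to $\Lambda_{\bar\rho}$.
\end{theorem}

In particular, $\bar\rho=1$ leaves only $\mu=\pi$, while $\bar c$ imposes no constraint.

\paragraph{The water-filling policy.} For a function $w(s,a)\ge0$, let $N_\theta(w)$ denote the function $s\mapsto N_\theta(w(s,\cdot))$. Define
\begin{equation}\label{eq:F}
F_\theta w=\sqrt{d+\beta^2P\,[N_\theta(w)^2]} .
\end{equation}

\begin{theorem}[Variance Reduction]\label{thm:main}
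Let $\gamma\in[0,1)$, $\lambda\in[0,1]$ and $\bar c,\bar\rho\in[1,\infty]$. The map $F_\theta$ is a $\beta$-contraction. Let $w_\theta$ be its fixed point, and let $\wf$ apply water-filling to $w_\theta(s,\cdot)$ at each state.
\begin{enumerate}
\item[(a)] Under $\wf$ the return $G$ is unbiased, and at every state
\begin{equation}\label{eq:main}
J_{\wf}\ \le\ J_\pi^{1/\bar\rho}\,J_\infty^{1-1/\bar\rho}\ \le\ J_\pi-\Big(1-\frac1{\bar\rho}\Big)(J_\pi-J_\infty).
\end{equation}
\item[(b)] If $\bar c\ge\bar\rho$, then $J_{\wf}\le J_\mu$ at every state for every $\mu\in\Lambda_{\bar\rho}$.
\item[(c)] If $\bar\rho<\infty$ and $\alpha>1-1/\bar\rho$, then some MDP has a state with $J_\star>J_\pi^{1-\alpha}J_\infty^{\alpha}$.
\end{enumerate}
\end{theorem}

Here $0^0=1$. For $\bar\rho>1$ the reduction is strict whenever any policy in $\Lambda_\infty$ reduces the variance of the untruncated estimator. At $\bar\rho=1.5$, we keep at least the cube root of the best untruncated improvement factor. In the setting of the BPO theorem, \eqref{eq:main} gives the reduction $J_\pi-J_\infty$, which no policy in $\Lambda_\infty$ can exceed.

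\paragraph{The global optimum.} When $\bar c<\bar\rho$, sampling an action rarely also cuts the trace that follows it. Its future variance is then weighted by
\[
h(x)=\min(1/x,\ \bar c^2x),
\]
which rises and then falls. The optimality operator is
\begin{equation}\label{eq:T}
(TW)(s)=\inf_{x\in X_\theta,\ x>0}\av{d/x+\beta^2h(x)\,PW}.
\end{equation}
For a fixed policy the factor $\beta^2\av{h(x)}$ can exceed one, so the usual contraction argument does not apply. We work with standard deviations, through the map $\Psi\sigma=\sqrt{T(\sigma^2)}$ on nonnegative functions $\sigma$.

\begin{theorem}[Global Optimality]\label{thm:global}
Let $\bar\rho<\infty$.
\begin{enumerate}
\item[(a)] $J_\star$ is the least nonnegative solution of $J=TJ$. The infimum in $TJ_\star$ is attained, and the resulting stationary policy has variance $J_\star$ at every state.
\item[(b)] If $\bar\rho\le\bar c$ or $\bar\rho\ge\bar c^2$, then $\Psi$ is a $\beta$-contraction in every MDP.
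\item[(c)] If $\bar c<\bar\rho<\bar c^2$ and $\beta$ is close enough to $1$, then in some MDP there are $\sigma,\sigma'$ with $\|\Psi\sigma-\Psi\sigma'\|>\|\sigma-\sigma'\|$.
\end{enumerate}
\end{theorem}

Part (a) is dynamic programming with nonnegative costs \citep{strauch1966}. The main work is the nonconvex case of (b), which rests on an exchange argument at a global minimizer (Lemma~\ref{lem:exchange}).

\section{Implementation}

\subsection{Learning with an Inexact Critic}

Both terms under the root in \eqref{eq:F} are conditional expectations given $(s,a)$. They can therefore be fitted by regression on observed transitions, with no transition model. Suppose that $\|V-v_\pi\|\le\varepsilon$ for a known $\varepsilon>0$. Consider the following procedure.
\begin{enumerate}
\item Let $F^V$ be the map \eqref{eq:F} with $d$ replaced by $(\sqrt{d^V}+4\varepsilon)^2$.
\item Fit any $\hat w\ge0$ with $\|\hat w-F^V\hat w\|\le\zeta$.
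\item Collect data by applying water-filling to $\hat w+\zeta/(1-\beta)$.
\end{enumerate}

\begin{theorem}[Inexact Critic]\label{thm:critic}
\leavevmode
\begin{enumerate}
\item[(a)] The policy $\mu$ produced by this procedure satisfies $|\E_\mu[G^V\mid S_0=s]-v_\pi(s)|\le\gamma\varepsilon$ and
\[
\sqrt{\Var_\mu(G^V\mid S_0=s)}\le\sqrt{J_\pi(s)^{1/\bar\rho}J_\infty(s)^{1-1/\bar\rho}}+\frac{6\varepsilon}{\sqrt{1-\beta^2}}+\frac{2\zeta}{1-\beta}.
\]
\item[(b)] Let $V$ be arbitrary and let $\kappa$ be finite with $1\le\kappa\le\min(\bar c,\bar\rho)$. Put $m(s)=\E_\pi[G^V\mid S_0=s]-V(s)$ and $b(s,a)=\E[(\Delta_0^V+\beta m(S_1))^2\mid s,a]$. Every policy in $\Lambda_\kappa$ gives $G^V$ its on-policy mean. The minimum variance over $\Lambda_\kappa$ is the least nonnegative solution of
\[
J=N_{1/\kappa}\big(\sqrt{b+\beta^2PJ}\big)^2-m^2 .
\]
It is attained by applying water-filling with floor $1/\kappa$ to $\sqrt{b+\beta^2PJ}$.
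\end{enumerate}
\end{theorem}

Since $\pi\in\Lambda_\kappa$, the policy in (b) is never worse than on-policy sampling, however poor the critic. The choice $V=0$, $\lambda=1$ covers PDIS.

\subsection{Computing the Optimal Behaviour Policy}

Fix finite rational $\bar c,\bar\rho\ge1$. An instance lists the MDP, $\pi$, $\gamma$ and $\lambda$, with rational data and finitely supported rewards. Let $L$ be its length in bits.

\begin{theorem}[Complexity]\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\bar\rho\le\bar c$ or $\bar\rho\ge\bar c^2$. For $\epsilon\in(0,1]$, a stationary $\mu\in\Lambda_{\bar\rho}$ with $J_\mu\le(1+\epsilon)J_\star$ at all states can be computed in time polynomial in $L$, $1/\epsilon$ and $1/(1-\beta)$.
\item[(b)] Suppose $\bar\rho>\bar c$. For every fixed rational $\beta\in(0,1)$, it is NP-hard to decide whether $J_\star(s)$ is below a given rational number.
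\item[(c)] For every $\bar c>1$ there is $\rho_-<\bar c^2$ with the following property. If $\rho_-<\bar\rho<\bar c^2$, then for every fixed rational $\beta<1$ close enough to $1$, it is NP-hard to approximate $J_\star(s)$ within any constant factor.
\end{enumerate}
\end{theorem}

The three per-step settings tested for BPO are $(\bar c,\bar\rho)=(1,1)$, $(1,1.5)$ and $(1.5,1.5)$. All fall under (a). Theorem~\ref{thm:main} remains available in the hard range.

\section{Worked Example}\label{sec:chain}

Let $\bar\rho<\infty$, and consider a chain of $n$ states. At each one, $\pi$ ends the episode with probability $q\in(0,1)$ and continues otherwise. Continuing from the last state pays $\pm1$ with equal probability and ends the episode. All other rewards are zero, so $v_\pi=0$.

Let $x_i$ be the ratio that $\mu$ assigns to continuing at step $i$. The floor on both actions gives $\theta\le x_i\le(1-q\theta)/(1-q)$. At the first state,
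\[
J_\pi=\beta^{2(n-1)}(1-q)^n,\qquad J_\mu=J_\pi\,\frac{h(x_1)\cdots h(x_{n-1})}{x_n}.
\]
Suppose that $n=1$, or that $\beta>0$ and $\bar\rho\le\bar c^2$. In the second case $h(\theta)\ge1$, and $h$ is minimized over an interval at an endpoint. In both cases the largest ratios are optimal, so
\begin{equation}\label{eq:chain}
\frac{J_\star}{J_\pi}=\Big(\frac{1-q}{1-q\theta}\Big)^n,\qquad \frac{J_\infty}{J_\pi}=(1-q)^n .
\end{equation}
Take $n=100$, $q=0.05$ and $\bar c=\bar\rho=1.5$. The untruncated improvement factor is about $169$. Theorem~\ref{thm:main} guarantees a factor of about $5.53$, and the true optimum is about $5.69$. If $n\to\infty$ with $nq$ fixed, the first inequality in \eqref{eq:main} becomes an equality, for any prescribed untruncated improvement factor.

\section{Conclusion}

Truncating at $\bar\rho$ keeps a fraction $1-1/\bar\rho$ of the optimal variance reduction on a logarithmic scale, and in the worst case no more. This holds for every trace parameter and trace truncation level. The exact optimum is more delicate, and both its contraction property and its approximability change at $\bar\rho=\bar c^2$.

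Our results concern the variance of a return from a given state in a finite MDP. We make no claim about the convergence of a full actor-critic method, and we report no experiments. We do not optimize over policies whose truncation biases cancel for one particular reward function. Approximability in the remaining range $\bar c<\bar\rho\le\rho_-$ is open.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Preliminary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:water}]
The rule is clearly optimal if $w=0$ or $\theta=1$. Otherwise $\av{\max(\theta,w/\tau)}$ decreases continuously from $\infty$ to $\theta<1$ as $\tau$ increases, so a suitable $\tau$ exists. The value $\max(\theta,w_a/\tau)$ minimizes $w_a^2/x+\tau^2x$ over $x\ge\theta$. Averaging over $a$ proves optimality. Monotonicity is immediate, and a constant $w$ gives $x=1$.

Let $x$ be optimal for $w$, and let $\alpha\in(0,1)$. Then $(1-\alpha)x+\alpha\in X_\theta$, and Cauchy--Schwarz gives
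\[
\frac{(w_a+t)^2}{(1-\alpha)x_a+\alpha}\le\frac{w_a^2}{(1-\alpha)x_a}+\frac{t^2}{\alpha}.
\]
Hence $N_\theta(w+t)^2\le N_\theta(w)^2/(1-\alpha)+t^2/\alpha$. The infimum over $\alpha$ is $(N_\theta(w)+t)^2$.
\end{proof}

\subsection{Preface}

Let $x_k$ be the vector of ratios $\mu(\cdot|H_k)/\pi(\cdot|S_k)$, and set $h(0)=0$. For a cost $\ell(s,x)\ge0$ define
\[
(T^\ell_xW)(s)=\ell(s,x)+\beta^2\av{h(x)PW},\qquad
J^\ell_\mu(s)=\sum_{k\ge0}\beta^{2k}\,\E_\mu[C_k^2\,\ell(S_k,x_k)\mid S_0=s].
\]
Let $T^\ell W$ be the infimum of $T_x^\ell W$ over positive $x\in X_\theta$. For a stationary $\mu$, the operator $T^\ell_\mu$ uses the ratios of $\mu$ at each state. We omit the superscript on these operators when $\ell=\av{d/x}$, in agreement with \eqref{eq:T}. Since $x\min(\bar c,1/x)^2=h(x)$,
\begin{equation}\label{eq:onestep}
\E_\mu[c_k^2W(S_{k+1})\mid H_k]=\av{h(x_k)PW}.
\end{equation}

We use Blackwell's contraction criterion. A monotone map $F$ with $F(w+t)\le Fw+\beta t$ for all constants $t\ge0$ is a $\beta$-contraction, as one sees by applying it to $w\le w'+\|w-w'\|$.

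\subsection{Auxiliary Lemmas}

\begin{lemma}[Variance formula]\label{lem:variance}
Let $D_k$ be a function of $H_{k+1}$ with $\E_\mu[D_k\mid H_k]=0$ and $\E_\mu[D_k^2\mid H_k]=\ell(S_k,x_k)$. Suppose that $\E_\mu[|D_k|\mid H_k]$ is uniformly bounded. Then, given $S_0=s$, the sum $\sum_k\beta^kC_kD_k$ has mean zero and variance $J_\mu^\ell(s)$.

In particular, suppose that $\mu$ always uses ratios in $X_\theta$, and that $x_a=0$ only where $d(s,a)=0$. Then $G$ is unbiased and $J_\mu=J_\mu^\ell$ with $\ell=\av{d/x}$.
\end{lemma}
\begin{proof}
The partial sums form a martingale, which converges in $L^1$ because $\E_\mu C_k\le1$. By orthogonality of the increments, their second moments are the partial sums of $J_\mu^\ell$, possibly infinite. By Jensen's inequality and Fatou's lemma, these converge to the second moment of the limit.

For the second claim take $D_k=\rho_k\Delta_k$. As $x_k\ge\theta$, the weight $\rho_k$ is not truncated. Any omitted action has zero TD error. Hence $\E_\mu[D_k\mid H_k]=\av{q_\pi-v_\pi}=0$ and $\E_\mu[D_k^2\mid H_k]=\av{d/x_k}$.
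\end{proof}

\begin{lemma}[Comparison]\label{lem:dp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu$ is stationary, $W\ge0$ and $T_\mu^\ell W\le W$, then $J_\mu^\ell\le W$.
\item[(b)] If $\mu\in\Lambda_{\bar\rho}$, then $J^\ell_\mu\ge(T^\ell)^n0$ for every $n$.
\item[(c)] Suppose that $\theta>0$ and $\ell$ is continuous in $x$. Then $T^\ell$ has a least nonnegative fixed point $W$, which equals $\inf_{\mu\in\Lambda_{\bar\rho}}J_\mu^\ell$. The infimum in $T^\ell W$ is attained, and the resulting stationary policy is optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:onestep}, the first $n$ terms of $J_\mu^\ell$ sum to $(T_\mu^\ell)^n0\le(T^\ell_\mu)^nW\le W$.

(b) After the first transition, the continuation of $\mu$ again belongs to $\Lambda_{\bar\rho}$. Induction and \eqref{eq:onestep} show that the first $n$ terms sum to at least $(T^\ell)^n0$.

(c) The set $X_\theta$ is compact and $h$ is continuous on it. So the infimum is attained and $T^\ell$ is continuous. The sequence $(T^\ell)^n0$ increases, and it is bounded by $J_\pi^\ell<\infty$. Its limit $W$ is a fixed point, and by monotonicity it is the least nonnegative one. Part (b) gives $J_\mu^\ell\ge W$ for all $\mu\in\Lambda_{\bar\rho}$. Part (a) gives equality for the minimizing policy.
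\end{proof}

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $\bar c<\bar\rho<\infty$ and $\bar\rho\ge\bar c^2$. For vectors $f,g\ge0$ put
\[
\varphi_a(x)=f_a^2/x+g_a^2h(x),\qquad M(f,g)^2=\min_{x\in X_\theta}\av{\varphi(x)} .
\]
Every minimizer $x$ satisfies $\av{h(x)^2g^2}\le M(f,g)^2$. Moreover, $M(f,g+t)\le M(f,g)+t$ for constants $t\ge0$.
\end{lemma}
\begin{proof}
Call $a$ \emph{uncut} if $x_a\ge1/\bar c$, and \emph{cut} otherwise. Some action has $x_a\ge1$ and is therefore uncut. Every uncut action has $x_a>\theta$.

Replace $h$ by $1/x$ on uncut actions and by $\bar c^2x$ on cut actions. This gives a smooth upper bound on the objective that is tight at $x$, so $x$ also minimizes the bound. By the first-order conditions, there is an $\eta\ge0$ such that
\begin{equation}\label{eq:kkt}
f_a^2+g_a^2=\eta x_a^2\quad(a\text{ uncut}),\qquad
f_a^2=(\eta+\bar c^2g_a^2)x_a^2\quad(a\text{ cut},\ x_a>\theta).
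\end{equation}
We show that each action satisfies
\begin{equation}\label{eq:peraction}
h(x_a)^2g_a^2\le\varphi_a(x_a)+\eta(1-x_a).
\end{equation}
Averaging \eqref{eq:peraction} then proves the first claim. Write $h_a=h(x_a)$ and $\pi_a=\pi(a|s)$.

\emph{Case 1: $a$ is uncut.} Then $\varphi_a(x_a)=\eta x_a$, so the right side equals $\eta\ge g_a^2/x_a^2$.

\emph{Case 2: $a$ is cut and $h_a\le1$.} Then $h_a^2g_a^2\le\varphi_a(x_a)$ and $x_a<1$.

\emph{Case 3: $a$ is cut and $h_a>1$.} Then $x_a>\bar c^{-2}\ge\theta$, so \eqref{eq:kkt} applies. This is the only place where $\bar\rho\ge\bar c^2$ is used. With $k=x_ah_a=\bar c^2x_a^2<1$ we have
\[
f_a^2=\eta x_a^2+kg_a^2,\qquad \varphi_a(x_a)=\eta x_a+2h_ag_a^2 .
\]
Raise $x_a$ to $y=1/h_a\in(x_a,1)$. To restore the constraint, replace each $x_b>1$ by $x_b'=x_b-t(x_b-1)$, with a common $t$. Since $\av{(x-1)_+}=\av{(1-x)_+}\ge\pi_a(1-x_a)$, the required $t$ is at most $(y-x_a)/(1-x_a)<1$. Thus $x_b'\ge1$ and
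\[
\frac{x_b}{x_b'}\le\frac1{1-t}\le\frac{1-x_a}{1-y}.
\]
By \eqref{eq:kkt}, $\varphi_b$ increases by $\eta(x_b-x_b')x_b/x_b'$. Also $\sum_b\pi_b(x_b-x_b')=\pi_a(y-x_a)$ and $\varphi_a(y)\le(f_a^2+g_a^2)/y$. Global optimality of $x$ therefore gives
\[
\eta x_a+2h_ag_a^2\le\frac{\eta x_a^2}{y}+(1+k)h_ag_a^2+\eta(y-x_a)\frac{1-x_a}{1-y}.
\]
Rearranging, and using $y-x_a=(1-k)/h_a$, we obtain
\[
(1-k)h_ag_a^2\le\eta\,\frac{(y-x_a)^2}{y(1-y)}=\eta\,\frac{(1-k)^2}{h_a-1}.
\]
Hence $h_a^2g_a^2\le\eta+h_ag_a^2$. The right side of \eqref{eq:peraction} equals $\eta+2h_ag_a^2$, so this case is complete.

For the second claim, $t\mapsto M(f,g+t)$ is continuous on $[0,\infty)$ and positive for $t>0$. Fix $t>0$ and keep a minimizer $x$ for $(f,g+t)$ fixed while increasing $t$. This bounds the upper right derivative by $\av{h(x)(g+t)}/M(f,g+t)$, which is at most $1$ by Cauchy--Schwarz and the first claim. So $M(f,g+t)-t$ is nonincreasing.
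\end{proof}

The last lemma encodes \textsc{Partition}, which is NP-complete \citep{karp1972}. The problem asks whether given positive integers can be split into two groups of equal sum.

\begin{lemma}[Partition gadget]\label{lem:gadget}
Fix $1\le\bar c<\bar\rho<\infty$. From positive integers $n_i$ with sum $Z$, one can compute in polynomial time a rational action distribution $\pi$, rational weights $\chi_a\in[0,1]$ that are not all zero, and rationals $\Phi=\Omega(1)$ and $\xi=\Omega(Z^{-2})$ such that
\[
\min_{x\in X_\theta}\av{\chi h(x)}\ \begin{cases}\le(1-\xi)\Phi&\text{if a partition exists,}\\ \ge\Phi&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Put $h_0=\bar c^2\theta$. The quadratic $h_0y^2-2y+\theta$ is negative at $1/\bar c$, so its larger root $y$ exceeds $1/\bar c$. Fix a rational $\alpha\in(0,1/2)$ so small that
\[
y_0:=\frac{1-(1-2\alpha)\theta}{\alpha}-\frac{\theta+y}{2}>y .
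\]
We use three kinds of action. Item $i$ has probability $\alpha n_i/Z$ and $g=y$. An anchor has probability $\alpha$ and $g=y_0$. A filler has probability $1-2\alpha$ and $g=0$.

Let $\psi_a(x)=g_a^2h(x)+x$ for $x\ge\theta$. Then
\[
\psi_a(x)=2g_a+\frac{(x-g_a)^2}{x}\quad(x\ge1/\bar c),\qquad
\psi_a(x)\ge h_0g_a^2+\theta+(x-\theta)\quad(x\le1/\bar c),
\]
with equality at $x=\theta$. So an item has two minimizers, $\theta$ and $y$. The anchor has only $y_0$, because $h_0y_0^2+\theta>2y_0$, and the filler has only $\theta$.

There is a constant $k_0>0$ such that, for every $a$ and $x\ge\theta$, some minimizer $\bar x$ of $\psi_a$ satisfies
\[
\psi_a(x)-\min\psi_a\ge k_0(x-\bar x)^2/x .
\]
For the anchor on $[\theta,1/\bar c]$, this holds because the left side is bounded away from zero. In all other cases it holds with $k_0=1$, using $x-\theta\ge(x-\theta)^2/x$.

Put $\Phi_0=\av{\min\psi}-1=\alpha(y_0+(3y-\theta)/2)>0$. For $x\in X_\theta$, Cauchy--Schwarz gives
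\[
\av{g^2h(x)}-\Phi_0\ge k_0\av{(x-\bar x)^2/x}\ge k_0(1-\av{\bar x})^2=k_0\alpha^2(y-\theta)^2\big(r-\tfrac12\big)^2,
\]
where $rZ$ is the sum of the $n_i$ with $\bar x_i=\theta$. If a partition exists, the corresponding $\bar x$ is feasible and has value $\Phi_0$. Otherwise $|r-\frac12|\ge1/(2Z)$, and the minimum is $\Phi_0+\Omega(Z^{-2})$.

Finally, let $\chi_a\in[0,1]$ be rational approximations of $g_a^2/y_0^2$ whose relative error is a sufficiently small multiple of $Z^{-2}$. The rescaled minimum changes by at most that relative error. A gap of order $Z^{-2}$ remains, and we choose $\Phi$ and $(1-\xi)\Phi$ inside it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unbiased}}

\begin{proof}
The first claim is part of Lemma~\ref{lem:variance}. For the converse, let $G_k^V$ be the return \eqref{eq:return} started at time $k$. It satisfies
\begin{equation}\label{eq:rec}
G^V_k=V(S_k)+\rho_k\Delta^V_k+\beta c_k\big(G^V_{k+1}-V(S_{k+1})\big).
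\end{equation}
So unbiasedness at all states forces $\E_\mu[\rho_0\Delta_0\mid S_0=s]=0$. At each state put $y_a=\min(\bar\rho x_a,1)$, with $y_a=0$ if $x_a=0$, and choose the rewards $y_a-\av{y}$. Then $v_\pi=0$, and the condition reads $\av{y^2}-\av{y}^2=0$. Hence $y$ is constant over actions. Some $x_a$ is at least $1$, so $y=1$. This means $\mu\in\Lambda_{\bar\rho}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The map $F_\theta$ is monotone. Lemma~\ref{lem:water} and Minkowski's inequality give $F_\theta(w+t)\le F_\theta w+\beta t$, so it is a $\beta$-contraction. Define
\[
W_\theta=N_\theta(w_\theta)^2,\qquad U_\theta W=N_\theta\big(\sqrt{d+\beta^2PW}\big)^2 .
\]
For $W\ge0$ and $w(s,a)=\sqrt{W(s)}$, induction gives $U_\theta^nW=N_\theta(F_\theta^nw)^2$. Hence
\begin{equation}\label{eq:limit}
U_\theta^nW\to W_\theta\quad\text{for every }W\ge0 .
\end{equation}

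\emph{Variance of $\wf$.} Its ratios $x$ vanish only where $w_\theta=0$, and there $d=0$. So Lemma~\ref{lem:variance} applies, and $G$ is unbiased. Since $h(x)\le1/x$, we have $T_{\wf}W_\theta\le\av{w_\theta^2/x}=W_\theta$. Lemma~\ref{lem:dp}(a) gives
\begin{equation}\label{eq:upper}
J_{\wf}\le W_\theta\quad\text{for every }\bar c .
\end{equation}

\emph{Part (b).} If $\bar c\ge\bar\rho$, then $h(x)=1/x$ for all positive $x\ge\theta$, so $T\ge U_\theta$. Lemma~\ref{lem:dp}(b) and \eqref{eq:limit} give $J_\mu\ge W_\theta$ for all $\mu\in\Lambda_{\bar\rho}$. With \eqref{eq:upper}, this proves (b). The case $\bar c=\bar\rho=\infty$ also gives $W_0\le J_\infty$.

\emph{Part (a).} By \eqref{eq:upper}, the first inequality in \eqref{eq:main} follows from
\begin{equation}\label{eq:interp}
W_\theta\le J_\pi^\theta\,W_0^{1-\theta}\le J_\pi^\theta\,J_\infty^{1-\theta}.
\end{equation}
Put $u_1=d+\beta^2PJ_\pi$ and $u_0=d+\beta^2PW_0=w_0^2$. Lemma~\ref{lem:variance} gives $\av{u_1}=J_\pi$, so $W_1=J_\pi$. Thus \eqref{eq:interp} holds for $\theta\in\{0,1\}$.

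Let $0<\theta<1$ and $W=J_\pi^\theta W_0^{1-\theta}$. H\"older's inequality, applied to the term $d$ together with the sum over next states, gives
\[
d+\beta^2PW\le u_1^\theta u_0^{1-\theta}.
\]
Let $x^0$ attain $N_0(w_0)$, and put $x=\theta+(1-\theta)x^0\in X_\theta$. The weighted arithmetic--geometric mean inequality gives $x\ge(x^0)^{1-\theta}$. A second use of H\"older's inequality yields
\[
U_\theta W\le\av{u_1^\theta u_0^{1-\theta}/x}\le\av{u_1^\theta(u_0/x^0)^{1-\theta}}\le\av{u_1}^\theta\av{u_0/x^0}^{1-\theta}=W .
\]
Actions with $x^0_a=0$ have $u_0=0$, so they cause no difficulty. By monotonicity $U_\theta^nW\le W$ for all $n$, and \eqref{eq:limit} proves \eqref{eq:interp}. The second inequality in \eqref{eq:main} is again the arithmetic--geometric mean inequality.

\emph{Part (c).} Take $n=1$ in Section~\ref{sec:chain}, which is allowed for all parameters. By \eqref{eq:chain}, as $q\to0$,
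\[
\frac{\log(J_\star/J_\pi)}{\log(J_\infty/J_\pi)}=1-\frac{\log(1-q\theta)}{\log(1-q)}\longrightarrow1-\theta .
\]
For small $q$ this ratio is below $\alpha$. Its denominator is negative, so $J_\star/J_\pi>(J_\infty/J_\pi)^\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
\emph{Part (a)} follows from Lemmas~\ref{lem:variance} and~\ref{lem:dp}(c).

\emph{Part (b).} The map $\Psi$ is monotone. If $\bar\rho\le\bar c$, then $\Psi\sigma=N_\theta(\sqrt{d+\beta^2P\sigma^2})$, and we use Lemma~\ref{lem:water}. Otherwise $\Psi\sigma=M(\sqrt d,\beta\sqrt{P\sigma^2})$, and we use Lemma~\ref{lem:exchange}. Together with Minkowski's inequality, either lemma gives $\Psi(\sigma+t)\le\Psi\sigma+\beta t$.

\emph{Part (c).} Put $h_0=\bar c^2\theta$ and $u=h_0-1$. The hypothesis says that $u>0$ and $h_0\theta<1$. Hence $u<h_0(1-\theta)$, which gives
\begin{equation}\label{eq:strict}
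h_0+\frac{u^2}{1-\theta}<h_0^2=(1+u)^2 .
\end{equation}
Let state $s$ have two actions. The first has probability $p=1-q$, pays zero and leads to an absorbing zero-reward state $s'$. The second has probability $q$, pays $\pm u/q$ with equal probability and leads to a different such state. Let $\sigma(s')=t/\beta$, and let $\sigma=0$ elsewhere.

If $x$ is the ratio of the first action, the objective in \eqref{eq:T} is $pt^2h(x)+u^2/(1-px)$. On $[\theta,1/\bar c]$ it is increasing, with minimum
\[
Q(t)=ph_0t^2+\frac{u^2}{1-p\theta}.
\]
For $x\ge1/\bar c$ it is at least $(pt+u)^2$, by Cauchy--Schwarz. By \eqref{eq:strict}, for $p$ and $t$ close to $1$ we have both $Q(t)<(pt+u)^2$ and $ph_0t>\sqrt{Q(t)}$. Fix such a $p<1$. Near $t=1$ we then have $\Psi\sigma(s)=\sqrt{Q(t)}$. Its derivative with respect to $\sigma(s')$ at $t=1$ is $\beta ph_0/\sqrt{Q(1)}$, which exceeds $1$ when $\beta$ is close to $1$.
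\end{proof}

\subsection{Proof of Theorem \ref{thm:critic}}

\begin{proof}
\emph{Part (a).} Put $f=\sqrt{d^V}+4\varepsilon$. Since $|\Delta^V_k-\Delta_k|\le2\varepsilon$,
\begin{equation}\label{eq:f}
\sqrt d+2\varepsilon\le f\le\sqrt d+6\varepsilon .
\end{equation}
Let $w^+=\hat w+\zeta/(1-\beta)$. Then $F^Vw^+\le\hat w+\zeta+\beta\zeta/(1-\beta)=w^+$. In particular $w^+\ge f>0$, so $\mu\in\Lambda_{\bar\rho}$. It follows that $\rho_k$ is not truncated, that its conditional mean is $1$, and that $c_k\le\rho_k$.

Let $e=V-v_\pi$, $Y_k=G_k^V-v_\pi(S_k)$ and $B(s)=\E_\mu[Y_0\mid S_0=s]$. By \eqref{eq:rec},
\[
Y_k=\rho_k\Delta_k+(1-\rho_k)e(S_k)+(\gamma\rho_k-\beta c_k)e(S_{k+1})+\beta c_kY_{k+1}.
\]
So $B(s)=\E_\mu[(\gamma\rho_0-\beta c_0)e(S_1)+\beta c_0B(S_1)\mid S_0=s]$. The two coefficients are nonnegative, and their sum has mean $\gamma$. Hence $\|B\|\le\gamma\max(\varepsilon,\|B\|)$, which gives $\|B\|\le\gamma\varepsilon$.

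Unrolling the recursion gives $Y_0-B(S_0)=\sum_k\beta^kC_kD_k$, where
\begin{align*}
D_k&=e(S_k)-B(S_k)+\rho_k(\Delta_k+Z_k),\\
Z_k&=-e(S_k)+\Big(\gamma-\frac{\beta c_k}{\rho_k}\Big)e(S_{k+1})+\frac{\beta c_k}{\rho_k}B(S_{k+1}).
\end{align*}
Here $\E_\mu[D_k\mid H_k]=0$ and $|Z_k|\le2\varepsilon$. A variance is at most the corresponding second moment, so
\[
\E_\mu[D_k^2\mid H_k]\le\av{(\sqrt d+2\varepsilon)^2/x_k}\le\av{f^2/x_k}=:\ell(S_k,x_k).
\]
For $W=N_\theta(w^+)^2$ we have $T_\mu^\ell W\le\av{(F^Vw^+)^2/x}\le\av{(w^+)^2/x}=W$. Lemmas~\ref{lem:variance} and~\ref{lem:dp}(a) therefore bound the standard deviation of $G^V$ by $N_\theta(w^+)$.

Let $w^V$ be the fixed point of the contraction $F^V$. Then $\|\hat w-w^V\|\le\zeta/(1-\beta)$. Put $K=6\varepsilon/\sqrt{1-\beta^2}$. By \eqref{eq:f}, Lemma~\ref{lem:water} and Minkowski's inequality,
\[
F^V(w_\theta+K)\le w_\theta+\sqrt{36\varepsilon^2+\beta^2K^2}=w_\theta+K .
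\]
Iterating gives $w^V\le w_\theta+K$. Hence $N_\theta(w^+)\le\sqrt{W_\theta}+K+2\zeta/(1-\beta)$, and \eqref{eq:interp} completes the proof.

\emph{Part (b).} Under a policy in $\Lambda_\kappa$ no weight is truncated. The function $m$ satisfies $m(s)=\E_\pi[\Delta_0^V+\beta m(S_1)\mid S_0=s]$. So $D_k=\rho_k(\Delta_k^V+\beta m(S_{k+1}))-m(S_k)$ has conditional mean zero and conditional second moment $\ell=\av{b/x_k}-m^2$. Telescoping gives $G^V-V(S_0)-m(S_0)=\sum_k\beta^kC_kD_k$. Now apply Lemmas~\ref{lem:variance}, \ref{lem:dp}(c) and~\ref{lem:water}, with floor $1/\kappa$ and $h(x)=1/x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complexity}}

\begin{proof}[Proof of (a)]
\emph{One state.} Let $\xi\in(0,1)$ and $W\ge0$ be rational. We find $x\in X_\theta$ with $T_xW(s)\le(1+\xi)^2TW(s)$, using the knapsack rounding of \citet{ibarra1975}. Take $\varphi_a$ as in Lemma~\ref{lem:exchange}, with $f^2=d$ and $g^2=\beta^2PW$. If all the $\varphi_a$ vanish, return $x=1$.

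Otherwise, guess an action $a_0$ whose optimal ratio is at least $1$. Replace $\varphi_{a_0}$ by the nonincreasing upper bound $(f_{a_0}^2+g_{a_0}^2)/x$, which is tight at the optimum. Round each optimal ratio down to the grid $\{\theta(1+\xi)^j\}_{j\ge0}\cap[\theta,1/\pi_a]$, which has $O(L/\xi)$ points. Since $x\varphi_a(x)$ is nondecreasing, the cost grows by a factor of at most $1+\xi$. The rounded ratios satisfy $\av{x}\le1$.

Guess the largest term $Q=\pi_a\varphi_a(x_a)$ of this rounded solution. Discard all options that cost more than $Q$, and round the other costs up to multiples of $\xi Q/|\mathcal A(s)|$. There are $O(|\mathcal A(s)|^2/\xi)$ possible totals. Dynamic programming over the actions finds the least $\av{x}$ for each total. Take the least total with $\av{x}\le1$, and give the unused probability to $a_0$, which does not increase the modified cost. Rounding the costs loses at most $\xi Q$. There are polynomially many guesses, and we return the best result.

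\emph{Iteration.} Start from $\mu_0=\pi$ and $W^{(0)}=J_\pi$, which solves a linear system. At step $k$, compute $x$ as above at each state, for $W=W^{(k)}$. Round $T_xW^{(k)}(s)$ up to $O(\log(1/\xi))$ significant bits, losing a factor of at most $1+\xi$. If the result is below $W^{(k)}(s)$, adopt it as $W^{(k+1)}(s)$ and adopt $x$ as $\mu_{k+1}$ at $s$. Otherwise keep both old values.

The sequence $W^{(k)}$ is nonincreasing. By induction $T_{\mu_k}W^{(k)}\le W^{(k)}$, so $J_{\mu_k}\le W^{(k)}$ by Lemma~\ref{lem:dp}(a). Also $W^{(k+1)}\le(1+\xi)^3TW^{(k)}$, and $T(tW)\le tTW$ for $t\ge1$. With Theorem~\ref{thm:global}(b), this gives
\[
J_{\mu_n}\le(1+\xi)^{3n}\,T^nJ_\pi\le(1+\xi)^{3n}\big(\sqrt{J_\star}+\beta^n\|\sqrt{J_\pi}\|\big)^2 .
\]

If $J_\pi(s)=0$, then $J_{\mu_n}(s)\le W^{(0)}(s)=0$. If $J_\pi(s)>0$, some path of fewer than $|\mathcal S|$ transitions makes a positive contribution to the series for $J_\pi(s)$. On $X_\theta$, both $h(x_a)$ and $1/x_a$ are at least $\min(\theta,\pi_a)$. The same path therefore shows that $J_\star(s)\ge2^{-\mathrm{poly}(L)}$. This also keeps the bit lengths of the $W^{(k)}$ polynomial.

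So some $n=O((\mathrm{poly}(L)+\log(1/\epsilon))/(1-\beta))$ gives $\beta^n\|\sqrt{J_\pi}\|\le\frac\epsilon8\sqrt{J_\star(s)}$ at all states with $J_\pi(s)>0$. With $\xi=\epsilon/(12n)$, the overall factor is at most $e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

\begin{proof}[Proof of (b)]
Give state $s$ the actions of Lemma~\ref{lem:gadget}, with zero rewards. With probability $\chi_a$, action $a$ leads to a one-action state that pays $\pm1$ with equal probability and ends the episode. Otherwise the episode ends at once. Then $J_\star(s)=\beta^2\min_x\av{\chi h(x)}$. This is below $\beta^2\Phi$ exactly when a partition exists.
\end{proof}

\begin{proof}[Proof of (c)]
We place the gadget in a cycle that amplifies its small gap.

\emph{A two-action state.} Let $h_0=\bar c^2\theta$ and $u=h_0-1$. As $\bar\rho\uparrow\bar c^2$, we have $u\downarrow0$ and $\theta\to\bar c^{-2}<1$. Put
\[
q=u/4,\qquad p=1-q,\qquad z=1+u/2,\qquad \Gamma=z^{k+1},
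\]
where $k$ is the least integer with $\Gamma\ge9$. For small $u$ we have $k\ge1$ and $\Gamma\le18$. Also put
\[
K_1=ph_0=1+\tfrac34u+O(u^2),\qquad K_2=\frac{q^2}{1-p\theta}=O(u^2).
\]
Consider minimizing $ph(x_1)+q\Gamma h(x_2)$ over $x_1,x_2\ge\theta$ with $px_1+qx_2=1$.
\begin{itemize}
\item If $x_1\le1/\bar c$, then $x_2\ge1$, and the objective is $p\bar c^2x_1+q^2\Gamma/(1-px_1)$. Its minimum is $K_1+K_2\Gamma$, at $x_1=\theta$.
\item If $x_2\le1/\bar c$, then $1\le x_1\le1/p$, and the objective is at least $p^2+9q\ge1+u$.
\item Otherwise Cauchy--Schwarz bounds it below by $(p+3q)^2\ge1+u$.
\end{itemize}
Choose $\rho_-\in(\bar c,\bar c^2)$ so close to $\bar c^2$ that, for all $\bar\rho\in(\rho_-,\bar c^2)$,
\begin{equation}\label{eq:ladder}
z<K_1+K_2\Gamma<1+u,\qquad K_1+K_2\Gamma^2\le z(K_1+K_2\Gamma).
\end{equation}
The minimum is then $K_1+K_2\Gamma$. Let $\beta<1$ be large enough that $\omega:=z/(\beta^2(K_1+K_2\Gamma))\le1$.

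\emph{The MDP.} Take $\chi,\Phi,\xi$ from Lemma~\ref{lem:gadget}. Let $j\ge1$ be the least integer with $\beta^2\Phi z^j\ge1$, so that $j=O(1)$, and let $n\ge j$. The states are $0,\dots,n+k$. Any transition probability not listed ends the episode.
\begin{itemize}
\item State $0$ has the gadget's actions. Action $a$ leads to $j$ with probability $\chi_a/(\beta^2\Phi z^j)$.
\item Each state $1\le i\le n$ has two actions, with target probabilities $p$ and $q$. With probability $\omega$ they lead to $i-1$ and $i+k$, respectively.
\item Each state $i>n$ has one action. It pays $z^i$ or $-z^i$, each with probability $z^{-i}/2$, and zero otherwise.
\end{itemize}
All other rewards are zero. Thus $v_\pi=0$, and $d=0$ on states $0,\dots,n$. Put $W(i)=z^i$, with $W=0$ at the absorbing state. Then $J_\star(i)=W(i)$ for $i>n$. For $1\le i\le n$,
\[
TW(i)=\beta^2\omega z^{i-1}(K_1+K_2\Gamma)=W(i).
\]
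At the gadget, $TW(0)=\min_x\av{\chi h(x)}/\Phi$.

\emph{If no partition exists, then $J_\star(0)\ge1$.} In this case $TW\ge W$. Suppose that $t=\min_iJ_\star(i)/W(i)<1$, and let $i$ be the largest index attaining the minimum. Then $i\le n$, so $i$ has a successor of larger index, at which $J_\star>tW$. Let $x$ attain $TJ_\star(i)$. Since $h(x)>0$ and $d=0$ at $i$,
\[
tW(i)=T_xJ_\star(i)>t\,T_xW(i)\ge tW(i),
\]
a contradiction.

\emph{If a partition exists, then $J_\star(0)$ is exponentially small in $n$.} Let $\mu$ use the gadget's minimizer at state $0$, and $x_1=\theta$ at states $1,\dots,n$. Put
\[
\delta=z^{j-n}/\xi,\qquad W'(i)=z^{2i-n}+\delta z^i ,
\]
with $W'=0$ at the absorbing state. For $i>n$ we have $T_\mu W'(i)=z^i\le W'(i)$. For $1\le i\le n$, \eqref{eq:ladder} gives
\[
T_\mu W'(i)=z^{2i-n-1}\,\frac{K_1+K_2\Gamma^2}{K_1+K_2\Gamma}+\delta z^i\le W'(i).
\]
At the gadget,
\[
T_\mu W'(0)\le(1-\xi)z^{-j}W'(j)=(1-\xi)(1+\xi)\delta\le W'(0).
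\]
Lemma~\ref{lem:dp}(a) now gives $J_\star(0)\le W'(0)\le2z^{j-n}/\xi$.

For any constant $K$, some $n=O(\log(KZ))$ makes this bound smaller than $1/K$. The MDP then has polynomial size, and the two cases differ by a factor larger than $K$. An approximation within any constant factor would therefore decide \textsc{Partition}.
\end{proof}

\end{document}
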